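\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newenvironment{proof}{\par\noindent{\bf Proof.\ \ }}{\hfill$\Box$\par\medskip}
\newcommand{\like}{\mbox{\sc Like}}
\newcommand{\blike}{\mbox{\sc Balanced Like}}
\newcommand{\rlike}{\mbox{\sc Rotating Like}}
\newcommand{\tlike}{\mbox{\sc Ternary Like}}
\newcommand{\hlike}{\mbox{\sc Binary Like}}

\title{Online Fair Division: taking the luck out of the Like mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \like\ mechanism gives each arriving item to a random bidder. It is
strategy-proof, but an agent can lose every draw. We ask how much of this luck
can be removed without changing the probability that any agent receives any
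item, supposing bids do not depend on earlier draws. With $k$ agents,
$k\notin\{2,4\}$, we keep the number of items of every agent within $(k-1)/2$
of its expectation, at all times and with certainty. This holds for arbitrary
entitlements. In the worst case over entitlements it is optimal, even among
mechanisms that do not preserve the probabilities. A second mechanism, for equal
entitlements, never lets an agent lose $k$ bids in a row. A third, for
utilities in $[0,1]$, always gives each agent a $1-\epsilon$ fraction of their
expected utility, less $O((\log k)/\epsilon)$.
\end{abstract}

\section{Introduction}

A lottery can be fair before it is drawn and very unfair afterwards.
Aleksandrov, Aziz, Gaspers and Walsh \cite{aagw} met this difficulty in their
model of online fair division. Their \like\ mechanism draws lots among the
bidders for each item. It is strategy-proof and envy free ex ante, yet it may
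leave an agent with nothing. Their remedy, \blike, favours the bidders who hold
the fewest items. This changes the odds, and the mechanism becomes manipulable.

The good properties of \like\ depend only on the odds for each single item. Its
bad outcomes come from making the draws independently. We therefore ask:
{\em if the odds must be exactly those of \like, how unlucky can an agent be
made by the best online way of correlating the draws?} Throughout, bids may not
depend on the results of earlier draws. All our guarantees hold with certainty,
for any number of items. We give three mechanisms.

\begin{itemize}
\item \tlike\ keeps each of the $k$ agents within $(k-1)/2$ items of their
expectation, for any entitlements and any $k\notin\{2,4\}$. For suitable
entitlements, no online mechanism stays closer to these expectations, even if it
may ignore the odds. This is our main result. To our knowledge, the optimal
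constant was known to be compatible with exact odds only for $k\le3$
\cite{ccgv}.
\item \rlike, for equal entitlements, gives each agent one of every $k$
consecutive items that they bid for. This is optimal.
\item \hlike, for utilities in $[0,1]$, gives each agent a $1-\epsilon$ fraction
of their expected utility, less $O((\log k)/\epsilon)$. The additive term has
the optimal order when $k^{-1/10}\le\epsilon\le1/2$.
\end{itemize}

We leave two constants undetermined. For $k=4$, the best bound on the number of
items lies between $3/2$ and $2$. If entitlements are restricted to be equal,
our lower bound is $(k-1)/4$ rather than $(k-1)/2$.

\section{The Food Bank problem}

In the application described in \cite{aagw}, donations reach a food bank one at
a time and must be passed at once to charities. A charity cannot feed people
with an expectation. It needs to know how long it may go without a delivery, and
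how far it may fall below its share. As a food bank runs indefinitely, these
promises should not weaken with time.

There is also good reason to leave the odds alone. With general utilities and
equal entitlements, every online mechanism that wastes nothing and is envy free
ex ante has the same odds as \like\ \cite{aw}. Correlating the draws is then the
only freedom left.

As in the normal form games of \cite{aagw}, a strategy says which items an agent
bids for. Agents may know all future items and all other bids, but may not react
to the draws. For instance, each charity might lodge a standing list of the
products that it accepts. Some such restriction is needed for our question to
make sense. A mechanism that keeps the odds of \like\ conditional on every
history of draws is just \like.

\section{Online fair division}

There are $k\ge2$ agents. Items $t=1,2,\ldots$ arrive in turn, and their number
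is not known. Agent $i$ has utility $u_i(t)\ge0$ for item $t$, and utilities are
additive. A sincere agent bids for exactly the items of positive utility. A
{\em mechanism} gives each item to one of its bidders before it sees the next
item. We ignore items that attract no bids.

Agent $i$ has an entitlement $w_i>0$. If $B_t$ is the set of bidders for item
$t$, let
\[
p_i(t)=\frac{w_i}{\sum_{j\in B_t}w_j}\quad\mbox{for } i\in B_t,
\qquad p_i(t)=0\quad\mbox{otherwise.}
\]
\like\ draws the winners independently with these probabilities. Entitlements
are equal in \cite{aagw}, and the weighted version is studied in \cite{csw}. We
call a mechanism {\em faithful} if, for every fixed sequence of bids, it gives
item $t$ to agent $i$ with probability $p_i(t)$.

\begin{observation}\label{obs:faithful}
A faithful mechanism is strategy-proof with general utilities. With equal
entitlements and sincere bids, it is envy free ex ante.
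\end{observation}
\begin{proof}
The expected utility of agent $i$ is $\sum_t u_i(t)p_i(t)$. Each term depends
only on the bids for item $t$, and a sincere bid maximises it. With equal
entitlements and sincere bids, $p_i(t)\ge p_j(t)$ whenever $u_i(t)>0$.
\end{proof}

Let $A_i(t)$ be the bundle of agent $i$ after $t$ items. The {\em luck} of agent
$i$ is
\[
d_i(t)=|A_i(t)|-\sum_{s\le t}p_i(s).
\]
A property holds {\em surely} if it holds for every sequence of bids, at every
time, in every outcome of positive probability. A mechanism has {\em luck at
most $C$} if surely $|d_i(t)|\le C$ for all $i$. Without randomisation, bounded
luck is incompatible with strategy-proofness.

\begin{theorem}
Suppose entitlements are equal and a deterministic mechanism is strategy-proof
for 0/1 utilities. For every $m$, there is an instance with $m$ items in which
some agent ends with $d_i(m)\le-m/4$.
\end{theorem}
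\begin{proof}
Let agents 1 and 2 bid for all $m$ items, and the others for none. One of the
two, say agent 1, wins a set $S$ of at least $m/2$ items. Now suppose agent 1
likes only the items in $S$. Bidding for everything wins all of $S$, so the
sincere bid must also do so. Agent 2 then holds $m-|S|$ items, whilst
$\sum_t p_2(t)=m-|S|/2$.
\end{proof}

\section{Waiting time}

We begin with the length of a losing streak. This is unbounded under \like. It
is also unbounded under \blike, since an agent who collects $n$ uncontested
items can then lose $n$ bids in a row.

The \rlike\ mechanism keeps the agents in a list, which starts in a uniformly
random order. Suppose the bidders for an item occupy positions
$n_1<\cdots<n_h$. The agent in position $n_1$ wins and moves to position $n_h$.
For $g>1$, the agent in position $n_g$ moves to position $n_{g-1}$. Agents who
did not bid stay where they are.\footnote{This update, started from a fixed
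order, appears as a manipulable deterministic rule in a passage commented out of
the arXiv source of \cite{aagw}. Our point is that a random start makes it
faithful.}

\begin{theorem}\label{thm:rotate}
With equal entitlements, \rlike\ is faithful, and surely no agent loses more
than $k-1$ of their bids in a row. No mechanism achieves $k-2$.
\end{theorem}
\begin{proof}
For a fixed set of bidders, the update is a bijection on the $k!$ lists. It is
undone by shifting the bidders the other way through the same positions. The
list is therefore uniformly distributed before every item, so each bidder is
equally likely to win.

A lost bid moves an agent strictly forward, and only a win moves them back. An
agent in position 1 wins their next bid. Hence at most $k-1$ bids are lost in a
row. Finally, if everyone bids for the first $k-1$ items, some agent loses all
of them under any mechanism.
\end{proof}

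An agent who likes $n$ items thus receives at least $\lfloor n/k\rfloor$ of
them. This is the guarantee that motivated \blike, and we now have it together
with strategy-proofness. However, the luck of \rlike\ is still unbounded.

\begin{example}
Start from the list $123$, and let four items have the bidders $\{1,2\}$,
$\{2,3\}$, $\{1,2\}$ and $\{1,3\}$. The winners are $1,2,1,3$, and the list
returns to $123$. Agent 2 expects $3/2$ items and receives one. Each repetition
of these four items lowers their luck by another $1/2$.
\end{example}

\section{Rounding digit by digit}\label{sec:digits}

Our other two mechanisms turn the vector $p(t)$ into a unit vector by removing
one digit at a time. In base 2 this is a classical method \cite{bs,lsv}. It has
been used online \cite{ajtai} and to preserve expectations \cite{doerr}. We need
it in base $q\in\{2,3\}$.

A {\em balancer} in base $q$ is a deterministic online procedure. At each step
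it receives residues $\rho_1,\ldots,\rho_k\in\{0,\ldots,q-1\}$ whose sum is
divisible by $q$. It may also see what the agents have reported so far. For each
agent $i$, it outputs a vector $z_i=(z_i(0),\ldots,z_i(q-1))$ such that:
\begin{itemize}
\item[(B1)] each entry of $z_i$ is $-\rho_i$ or $q-\rho_i$, and the entries of
$z_i$ sum to zero;
\item[(B2)] $\sum_i z_i=0$.
\end{itemize}
In other words, it proposes $q$ ways to clear the residues, and these average to
zero. Note that $\rho_i=0$ forces $z_i=0$.

Fix a precision $\eta\in(0,1]$. Each {\em level} $r=1,2,\ldots$ has its own
balancer and its own index $c_r\in\{0,\ldots,q-1\}$. The indices are independent
and uniform. Each is drawn once, when first needed, and is never shown to a
balancer. We allocate item $t$ in three steps, dropping $t$ from the notation.

\begin{enumerate}
\item Let $R=R_t=\lceil\log_q(t(t+1)/\eta)\rceil$ and $P_i=p_1+\cdots+p_i$. Draw
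a fresh uniform $U\in[0,1)$ and apply systematic sampling:
\[
y^R_i=q^{-R}\left(\lfloor q^RP_i+U\rfloor-\lfloor q^RP_{i-1}+U\rfloor\right).
\]
\item For $r=R,\ldots,1$, give the residues $\rho_i=q^ry^r_i\bmod q$ to the
balancer of level $r$. From its output, set
$y^{r-1}_i=y^r_i+q^{-r}z_i(c_r)$.
\item Give the item to the agent $i$ with $y^0_i=1$.
\end{enumerate}

\begin{lemma}\label{lem:digits}
Any choice of balancers defines a faithful mechanism. Moreover,
$\sum_t|y^{R_t}_i(t)-p_i(t)|\le\eta$ for every agent $i$.
\end{lemma}
\begin{proof}
Step 1 rounds each $p_i$ to an adjacent multiple of $q^{-R}$, keeps the sum
equal to 1, and has $E[y^R]=p$. The error on item $t$ is at most
$\eta/(t(t+1))$, and these errors sum to at most $\eta$.

Suppose $y^r$ is a probability vector of multiples of $q^{-r}$, with $r\ge1$.
Its residues sum to a multiple of $q$. By (B1), level $r$ rounds each entry to
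an adjacent multiple of $q^{-(r-1)}$, and fixes entries that are already such
multiples. By (B2), it preserves the sum. Hence $y^0$ is a unit vector. Zero
entries never change, so the winner is a bidder.

Now fix the reports of the agents. All inputs to level $r$, for this item and
for earlier ones, are determined by the numbers $U$ and the indices $c_{r'}$
with $r'>r$. The outputs of level $r$ are therefore independent of $c_r$. By
(B1), $E[z_i(c_r)]=0$. It follows that $E[y^0]=E[y^R]=p$.
\end{proof}

\section{Bounded luck}

We now come to the main result.

\begin{theorem}\label{thm:main}
For any entitlements and any $k\notin\{2,4\}$, there is a faithful mechanism
with luck at most $(k-1)/2$. For $k\in\{2,4\}$, there is one with luck at most
$k/2$.
\end{theorem}

The mechanism, \tlike, works in base 3. Its balancer keeps a small ledger for
each pair of agents. We call the elements of $\mathbb{Z}_3$ {\em colours}. Let
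$e_0,e_1,e_2$ be the unit vectors of $\mathbb{Z}^3$, and put
\[
v_c=3e_c-(1,1,1),\qquad\mbox{so that}\qquad v_0+v_1+v_2=0.
\]
Condition (B1) says that an agent with residue 1 must be assigned some $v_c$,
and an agent with residue 2 some $-v_c$.

A {\em state} gives each ordered pair of distinct agents a colour $\gamma_{ij}$,
with $\gamma_{ij}\ne\gamma_{ji}$. The pair $(\gamma_{ij},\gamma_{ji})$ is the
{\em ledger} of $i$ and $j$. The {\em balance} of agent $i$ is the vector
\[
D_i=\sum_{j\ne i}\left(e_{\gamma_{ij}}-e_{\gamma_{ji}}\right).
\]
In every state, $\sum_iD_i=0$ and each entry of $D_i$ has absolute value at most
$k-1$. We show that the balancer can always record its output in the ledgers,
and that it can start with every balance equal to zero.

\begin{lemma}\label{lem:step}
For every state and all residues whose sum is divisible by 3, there is a new
state such that the changes $z_i$ in the balances satisfy (B1) and (B2).
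\end{lemma}
\begin{proof}
Condition (B2) holds for any change of state. The numbers of agents with
residues 1 and 2 are congruent modulo 3. We can therefore split these agents
into pairs with residues $(1,2)$ and triples with residues $(1,1,1)$ or
$(2,2,2)$. We treat each group separately and change only the ledgers inside it.

Suppose $(\gamma_{ij},\gamma_{ji})=(\alpha,\beta)$, and let $\delta$ be the
third colour. We say that $j$ {\em pays} $i$ if we replace this ledger by
$(\beta,\delta)$. This changes $D_i$ by
\[
(e_\beta-e_\delta)-(e_\alpha-e_\beta)=v_\beta,
\]
and it changes $D_j$ by $-v_\beta$. There are four cases.

\begin{itemize}
\item Agents $i$ and $j$ have residues 1 and 2. Then $j$ pays $i$.

\item A triple has residues $(1,1,1)$, and its members can be named $i,j,l$ so
that $\gamma_{li}\ne\gamma_{lj}$. Call these two colours $\alpha$ and $\beta$,
and the third colour $\delta$. Then $l$ pays both $i$ and $j$. The balances of
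$i,j,l$ change by $v_\alpha$, $v_\beta$ and $-v_\alpha-v_\beta=v_\delta$.

\item A triple has residues $(1,1,1)$, and there is no such naming. Each member
$i$ then has one colour $g_i$ with $\gamma_{ij}=g_i$ for both other members $j$.
The three colours $g_i$ are distinct, because $\gamma_{ij}\ne\gamma_{ji}$. The
ledgers inside the triple thus contribute $v_{g_i}$ to $D_i$. We reset
$\gamma_{ij}=g_j+2$ for all ordered pairs in the triple. This is again a state,
and the contribution to $D_i$ becomes $-v_{g_i+2}$. The change is
$-v_{g_i+2}-v_{g_i}=v_{g_i+1}$.

\item A triple has residues $(2,2,2)$. Exchanging the two colours of a ledger
negates its contribution to both balances. We make this exchange in the three
ledgers, proceed as for residues $(1,1,1)$, and exchange again. Each balance
changes by some $-v_c$.
\end{itemize}
In each case (B1) holds.
\end{proof}

\begin{lemma}\label{lem:start}
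If $k\notin\{2,4\}$, there is a state in which every balance is zero.
\end{lemma}
\begin{proof}
If $k$ is odd, orient the complete graph on the agents along an Euler tour. For
each arc from $i$ to $j$, set $(\gamma_{ij},\gamma_{ji})=(0,1)$. Every agent has
as many incoming as outgoing arcs, so all balances vanish.

If $k\ge6$ is even, split the agents into $\{a_0,a_1,a_2\}$ and
$\{b_1,\ldots,b_{k-3}\}$. Both groups have odd size, so we can treat the ledgers
inside them as above. Between the groups, set
\[
(\gamma_{a_hb_n},\gamma_{b_na_h})=
\begin{cases}
(h+n,\ h+n+1) & \mbox{if } n\le3,\\
(h,\ h+1) & \mbox{if } n>3 \mbox{ is even},\\
(h+1,\ h) & \mbox{if } n>3 \mbox{ is odd}.
\end{cases}
\]
For fixed $n$, each of the two colours runs through $\mathbb{Z}_3$ as $h$ does.
The contributions to the balance of $b_n$ therefore cancel. For fixed $h$, the
contributions of $n=1,2,3$ to the balance of $a_h$ cancel in the same way. The
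remaining $k-6$ contributions cancel in consecutive pairs.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.\ \ }
Let $k\notin\{2,4\}$. The balancer at each level starts in the state of
Lemma~\ref{lem:start} and answers each input by Lemma~\ref{lem:step}. The sum of
its outputs for agent $i$ so far is then the current balance of $i$. Write
$D^r_i$ for this balance at level $r$. We have
\[
d_i(t)=\sum_{s\le t}\left(y^{R_s}_i(s)-p_i(s)\right)
+\sum_{r\ge1}3^{-r}D^r_i(c_r).
\]
By Lemma~\ref{lem:digits}, the mechanism is faithful and
\[
|d_i(t)|\le\eta+(k-1)\sum_{r\ge1}3^{-r}=\eta+\frac{k-1}{2}.
\]

It remains to remove $\eta$. Suppose first that the entitlements are integers
with sum $w$. Both $d_i(t)$ and $(k-1)/2$ are multiples of $1/w!$, so any
$\eta<1/w!$ gives the stated bound.

For real entitlements we take a limit. A mechanism is described by the
probability of each allocation for each finite sequence of bids. These are
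countably many numbers in $[0,1]$. The requirements that they form
distributions, are consistent on prefixes, and are faithful are linear equations
with finitely many terms each. Take our mechanisms with $\eta=1/n$, and pass to
a subsequence on which all these numbers converge. The limit is a faithful
mechanism. An allocation with some $|d_i(t)|>(k-1)/2$ has probability zero for
all large $n$, and hence in the limit.

For $k\in\{2,4\}$, add an agent who never bids and use the bound for $k+1$
agents.
\hfill$\Box$\par\medskip

Once its ledgers are initialised, each level takes $O(k)$ arithmetic operations
per item. With equal entitlements, item $t$ passes through $O(k\log k+\log t)$
levels, so \tlike\ runs in polynomial time.

The exceptions in Lemma~\ref{lem:start} are real. If all balances are zero, the
numbers $\gamma_{ij}-\gamma_{ji}$ form a nowhere-zero flow modulo 3 on the
complete graph. The complete graphs on 2 and 4 vertices have no such flow.

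We next show that the bound is tight. The constant $(k-1)/2$ is known to be a
lower bound when an adversary picks arbitrary vectors $p(t)$ \cite{cnptw}. Our
adversary picks only the bidders, so we give a proof. It adapts the pairing
argument of \cite{ajtai}, from which the second statement comes.

\begin{theorem}\label{thm:lower}
Suppose a mechanism, faithful or not, has luck at most $C$. If $w_i/w_j$ is
irrational for all $i\ne j$, then $C\ge(k-1)/2$. If entitlements are equal, then
$C\ge(k-1)/4$.
\end{theorem}
\begin{proof}
We build a sequence of items, always following an outcome of positive
probability. The quantity $\sum_id_i^2$ never exceeds $kC^2$.

Suppose the ratios are irrational, and fix $\delta\in(0,1/2)$. Take agents
$i\ne j$ with $|d_i-d_j|<1-2\delta$, and let $\theta=w_i/(w_i+w_j)$. An item
with bidders $\{i,j\}$ preserves $d_i+d_j$ and changes $d_i-d_j$ by $2-2\theta$
or $-2\theta$. Modulo 2, the change does not depend on the winner. As $\theta$
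is irrational, some number of these items brings $d_i-d_j$ within $\delta$ of an
odd integer. Then $|d_i-d_j|\ge1-\delta$, and $\sum_id_i^2$ has grown by at
least $((1-\delta)^2-(1-2\delta)^2)/2$. This can happen only finitely often. We
thus reach a point where any two of the $d_i$ differ by at least $1-2\delta$.
Hence $2C\ge(k-1)(1-2\delta)$, and we let $\delta$ tend to 0.

With equal entitlements, we offer an item to any two agents of equal luck. This
raises $\sum_id_i^2$ by $1/2$. When we can no longer do so, the $d_i$ are
distinct multiples of $1/2$, and so $2C\ge(k-1)/2$.
\end{proof}

\begin{corollary}
Let $\Lambda(k)$ be the infimum of all $C$ such that, for any entitlements of
$k$ agents, some faithful mechanism has luck at most $C$. Then
$\Lambda(k)=(k-1)/2$ for $k\notin\{2,4\}$, $\Lambda(2)=1$, and
$3/2\le\Lambda(4)\le2$.
\end{corollary}
\begin{proof}
Only $\Lambda(2)\ge1$ remains. Take entitlements $\delta$ and $1-\delta$, and
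let both agents bid for the first item. A faithful mechanism sometimes gives it
to the first agent, whose luck is then $1-\delta$.
\end{proof}

\section{General utilities}

Counting items is not enough when their values differ. We now ask agents to
report a utility in $[0,1]$ for each item, and treat a positive report as a bid.
The sizes of the reports affect only the correlation between draws. The odds are
unchanged, so Observation~\ref{obs:faithful} still applies. Let
\[
\mu_{ij}(t)=\sum_{s\le t}u_i(s)p_j(s)
\]
be the expected utility of agent $i$ for the bundle of agent $j$.

\begin{theorem}\label{thm:general}
For any entitlements and any $\epsilon\in(0,1]$, there is a faithful mechanism
with the following property. If utilities lie in $[0,1]$ and are reported
sincerely, then surely, for all $i$, $j$ and $t$,
\[
\left|u_i(A_j(t))-\mu_{ij}(t)\right|\le\epsilon\,\mu_{ij}(t)
+\frac{16\ln(2k^2)}{\epsilon}.
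\]
\end{theorem}
\begin{proof}
The mechanism, \hlike, takes $q=2$ and $\eta=1/2$. Its balancers use Spencer's
hyperbolic cosine rule \cite{spencer}. Write $L=\ln(2k^2)$, and give level $r$
the parameter $\lambda_r=\epsilon2^{-r/2}/3$.

On item $s$, the balancer of level $r$ pairs up the agents with residue 1. For
each pair $(a,b)$ in turn, it picks a sign $\sigma$ and outputs
$z_a=\sigma(1,-1)$ and $z_b=-z_a$. This satisfies (B1) and (B2). For this pair,
let $g_{ia}=u_i(s)$, $g_{ib}=-u_i(s)$, and $g_{ij}=0$ for all other $j$. Let
$S_{ij}$ be the sum of $\sigma g_{ij}$ over all pairs handled so far at this
level, and $Q_{ij}$ the sum of $g_{ij}^2$. The sign is chosen to minimise the
new value of
\[
\Phi=\sum_{i,j}\cosh(\lambda_rS_{ij})\,e^{-\lambda_r^2Q_{ij}/2}.
\]
Averaged over the two signs, each term is multiplied by
$\cosh(\lambda_rg_{ij})e^{-\lambda_r^2g_{ij}^2/2}\le1$. Thus $\Phi$ never
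exceeds its initial value $k^2$. Since $\cosh x\ge e^{|x|}/2$, we get
\begin{equation}\label{eq:cosh}
|S_{ij}|\le\frac{\lambda_r}{2}Q_{ij}+\frac{L}{\lambda_r}.
\end{equation}

Now fix $i$, $j$ and $t$, and write $\mu=\mu_{ij}(t)$. Put
$y^r(s)=y^{R_s}(s)$ when $r>R_s$, and let
\[
Y_r=\sum_{s\le t}u_i(s)\,y^r_j(s)\qquad\mbox{for } 0\le r\le R_t.
\]
Then $Y_0=u_i(A_j(t))$, and $|Y_{R_t}-\mu|\le1/2$ by Lemma~\ref{lem:digits}.
Agent $j$ is paired at level $r$ on item $s$ only if $y^r_j(s)\ge2^{-r}$. As
$u_i(s)^2\le u_i(s)$, this gives $Q_{ij}\le2^rY_r$ at level $r$. By
(\ref{eq:cosh}),
\[
|Y_{r-1}-Y_r|=2^{-r}|S_{ij}|\le\frac{\lambda_r}{2}Y_r+\frac{2^{-r}L}{\lambda_r}.
\]
Let $\Delta=\max_r|Y_r-\mu|$. We sum over the levels, using $Y_r\le\mu+\Delta$
and $\sum_{r\ge1}2^{-r/2}<5/2$, to obtain
\[
\Delta\le\frac12+\frac{\epsilon}{2}(\mu+\Delta)+\frac{15L}{2\epsilon}.
\]
As $\epsilon\le1\le L$, we conclude that
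$\Delta\le1+\epsilon\mu+15L/\epsilon\le\epsilon\mu+16L/\epsilon$.
\end{proof}

Taking $j=i$, every agent surely receives a $1-\epsilon$ fraction of their
expected utility, less $O((\log k)/\epsilon)$. With equal entitlements we have
$\mu_{ij}\le\mu_{ii}$, so the envy ex post of agent $i$ is surely at most
$2\epsilon\mu_{ii}+O((\log k)/\epsilon)$. The additive term in the utility
guarantee is needed even with 0/1 utilities.

\begin{theorem}\label{thm:loglower}
Let $k$ be sufficiently large, let $k^{-1/10}\le\epsilon\le1/2$, and let
entitlements be equal. If a mechanism, faithful or not, surely satisfies
$|A_i(t)|\ge(1-\epsilon)\sum_{s\le t}p_i(s)-C$ for all $i$, then
$C\ge\ln k/(128\epsilon)$.
\end{theorem}
\begin{proof}
We proceed in rounds, again following an outcome of positive probability.
Initially all agents are active. In each round, we form as many disjoint pairs
as possible of active agents who hold equally many items. Unpaired agents become
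inactive for good. Each pair is then offered one item for which only they bid.

Let $N_n(x)$ be the number of active agents with $x$ items after $n$ rounds.
Each pair has one winner and one loser, so
\[
N_n(x)=\lfloor N_{n-1}(x)/2\rfloor+\lfloor N_{n-1}(x-1)/2\rfloor.
\]
By induction, $N_n(x)\ge k2^{-n}\binom{n}{x}-n$. We use the standard estimate
\[
2^{-n}\binom{n}{x}\ge\frac{e^{-n(1-2x/n)^2}}{n+1}.
\]
Take $n=\lfloor\ln k/(32\epsilon^2)\rfloor$ and
$x=\lfloor(1-2\epsilon)n/2\rfloor$. For large $k$, we have
$n\ge\ln k/(64\epsilon^2)\ge1/\epsilon$. We also have $n\le k^{1/5}\ln k$, and
so $n(n+1)<\sqrt k$. Now $0\le1-2x/n\le2\epsilon+2/n\le4\epsilon$, which gives
$N_n(x)\ge\sqrt k/(n+1)-n>0$. Some agent therefore holds $x$ items although
$\sum_sp_i(s)=n/2$. Hence
$C\ge(1-\epsilon)n/2-x\ge\epsilon n/2\ge\ln k/(128\epsilon)$.
\end{proof}

\section{Related work}

Keeping the numbers $d_i(t)$ small, without regard to the odds, is the carpool
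problem of Fagin and Williams \cite{fw}. For arbitrary vectors $p(t)$, the
deterministic greedy rule is optimal, with bound $(k-1)/2$ \cite{cnptw}. Ajtai
et al.\ \cite{ajtai} reduce the problem to pairs of agents using binary digits,
and also study a rule in which each pair alternates from a random start.
Section~\ref{sec:digits} builds on their reduction. Their rule for pairs is a
balancer in base 2, and yields a faithful mechanism with luck at most
$k-1+\eta$. A linear bound is thus implicit in their work. What is new in
Theorem~\ref{thm:main} is the optimal constant and the ternary balancer that
attains it. Recent work on carpooling gives bounds in terms of the number of
steps \cite{bpss,lei}.

The closest result is due to Cembrano, Correa, Griesbach and Verdugo
\cite{ccgv}. They study online apportionment, where each step rounds a vector of
shares with an integer sum. For at most three parties, they preserve the
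expected share in every step whilst keeping each cumulative deviation below 1.
For more parties, their optimal linear bound is for a deterministic method. Our
rounding needs only that $p(t)$ is non-negative, has an integer sum, and does
not depend on the draws. For every $k\ge5$ and $\eta>0$, it therefore gives an
online apportionment method that rounds each share up or down, preserves its
expectation, and has cumulative deviation at most $(k-1)/2+\eta$.

Offline, Budish, Che, Kojima and Milgrom \cite{bckm} implement any fractional
allocation so that each agent's utility is within one item of its expectation.
Aziz, Freeman, Shah and Vaish \cite{afsv} combine envy freeness ex ante with
envy freeness up to one item ex post. Theorem~\ref{thm:lower} shows that an
online implementation must allow an error that grows with $k$.

For online division with general utilities, Benad\`e et al.\ \cite{bkpp} bound
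envy by derandomising the uniform lottery, which gives up the odds. They also
show that an adaptive adversary can force unbounded envy, so a sure bound on
envy needs a term that grows with the instance. Halpern et al.\ \cite{hpvx}
obtain much smaller envy with high probability against an oblivious adversary.
Chen and Long \cite{cl} study realised fairness that holds with high probability
or in expectation. Theorem~\ref{thm:general} keeps the exact odds and holds in
every outcome.

\section{Conclusions}

The odds of \like\ do not have to be changed to protect agents from bad luck.
When bids do not react to the draws, correlation bounds losing streaks, the
number of items lost, or the utility lost, and keeps strategy-proofness.
Table~\ref{tab:summary} collects the bounds. All its lower bounds apply to
unfaithful mechanisms too.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|c|}\hline
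Worst case & Mechanism & Upper bound & Lower bound\\ \hline
losing streak, equal entitlements & \rlike & $k-1$ & $k-1$\\
luck, worst entitlements, $k\notin\{2,4\}$ & \tlike & $(k-1)/2$ & $(k-1)/2$\\
luck, equal entitlements, $k\notin\{2,4\}$ & \tlike & $(k-1)/2$ & $(k-1)/4$\\
shortfall below $(1-\epsilon)\mu_{ii}$ & \hlike & $O((\log k)/\epsilon)$ &
$\Omega((\log k)/\epsilon)$\\ \hline
\end{tabular}
\caption{Sure guarantees of faithful mechanisms. Each quantity is unbounded for
\like. The last row is for utilities in $[0,1]$ and $\epsilon<1$, and its lower
bound for $k^{-1/10}\le\epsilon\le1/2$.}
\label{tab:summary}
\end{table}

A food bank that mainly wants regular deliveries could use \rlike. One that
accounts for numbers of packages could use \tlike, and one whose donations vary
in value could use \hlike. We do not know whether a single mechanism can offer
all three guarantees. The value of $\Lambda(4)$ and the best constant for equal
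entitlements also remain open.

\end{document}
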